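# Grouping Protected Attributes Near-Optimally for Approximating Intersectional Fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

With many protected attributes, intersectional unfairness cannot be measured subgroup by subgroup. Molina and Loiseau proposed to approximate it by grouping the attributes into small, nearly independent blocks, which they choose with a heuristic. We ask whether a nearly optimal grouping can be found efficiently from the block marginals alone. We measure a grouping by the total correlation left between its blocks. For $d$ attributes and blocks of size at most $k$, we first give a greedy rule that comes within a factor $2k-1$ of the optimum. Our main result is an algorithm with ratio $O(\log^3 k)$ and running time $d^{O(k)}$. The ratio does not depend on $d$, on the alphabets or on the distribution, and improving it to $o(\log k)$ is NP-hard. The guarantee holds for every submodular function and tolerates estimation error. It yields an oracle inequality for estimating probable intersectional fairness.

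## 1 Introduction

Intersectional fairness requires a classifier to treat all combinations of protected attributes alike [1, 2]. The number of combinations is exponential in the number $d$ of attributes, so a data set typically supports only the marginals of a few attributes at a time.

Molina and Loiseau [3] relate intersectional unfairness to such marginals through measures of independence. To improve their approximation, they partition the attributes into blocks that the data can support, and try to leave little dependence between the blocks. They do so by greedy pairwise merging. They prove that the resulting estimator is consistent, because all attributes are eventually merged, but give no guarantee on the partition when data are scarce.

Such a guarantee faces an obstacle. The total correlation between blocks is the sum of the block entropies minus the joint entropy. Both terms are usually of order $d$, and the grouping is useful only when they almost cancel. Approximating the first term within a constant factor therefore says nothing about the difference, and the second term cannot be read from small marginals. This leads to our question: *Can small marginals be used to find, efficiently, a grouping that is almost as independent as the best one, with a loss that does not grow with the number of attributes?*

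**Contributions:** We show that they can, for any family of admissible blocks of size at most $k$ that is closed under taking subsets. A greedy rule that merges several blocks at once has ratio $2k-1$ (Theorem 3.1). Our main algorithm has ratio $O(\log^3 k)$ (Theorem 4.2), whereas ratio $\log k-O(\log\log k)$ is NP-hard (Proposition 3.2). The best achievable ratio is thus polylogarithmic in the block size. We deduce an estimator of probabilistic unfairness whose error is controlled by the best grouping (Corollary 4.3). We also show that the variance-based criterion of [3] admits no finite ratio unless P = NP (Proposition 2.2).

**Further Related Works:** Models with conditionally independent blocks are known as semi-naive Bayes models [4], and [5] fits them by heuristically rounding a linear program. For the larger class of bounded-treewidth models, [6] approximates the likelihood gain rather than the divergence, [7] assumes that the model is exact, and [8] bounds the divergence under an additional assumption, with a loss that grows with $d$. For the related problem of splitting a function into $\ell$ summands on disjoint variables, [9] obtains ratio $O(\ell d^2)$.

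The closest dimension-free results concern graphs. Breaking a graph into components of size at most $k$ can be approximated within $O(\log k)$ by deleting vertices [10], and within $2$ by deleting edges [11]. There the cost is a sum over vertices or edges, and entropy has no such decomposition. Work on submodular partitioning, such as [12], prescribes the number of blocks rather than their size. We know of no earlier dimension-free ratio for our problem.

## 2 Setting and Models

### 2.1 Basic Setting

*Notational convention*: Logarithms are natural. Set functions vanish on $\emptyset$. We write $h(S\mid T)=h(S\cup T)-h(T)$, and $h_{|t}$ for the restriction of $h$ to the subsets of $t$. If $h$ has ground set $W$, any set or partition given to it as an argument is first restricted to $W$.

Let $A=(A_i)_{i\in V}$, with $V=[d]$, be the protected attributes and let $\hat Y$ be the prediction. All take finitely many values. We write $A_t=(A_i)_{i\in t}$. Let $A'$ be a conditionally independent copy of $A$ given $\hat Y$. Following [3], the random unfairness is
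$$U=\left|\log\frac{p_{\hat Y\mid A}(\hat Y\mid A)}{p_{\hat Y\mid A}(\hat Y\mid A')}\right|,$$
and the classifier is $(\epsilon,\delta)$-*probably intersectionally fair* if $\Pr(U>\epsilon)\le\delta$.

For a partition $q$ of $V$, set
$$L^{(q)}=\log\frac{p_A(A)}{\prod_{t\in q}p_{A_t}(A_t)},\qquad L_y^{(q)}=\log\frac{p_{A\mid\hat Y}(A\mid\hat Y)}{\prod_{t\in q}p_{A_t\mid \hat Y}(A_t\mid\hat Y)}.$$
Their means are the total correlations $C(A^{(q)})$ and $C(A^{(q)}\mid\hat Y)$. Their standard deviations $\sigma,\sigma_y$ define the criterion $s^*(q)=(\sigma^{2/3}+\sigma_y^{2/3})^{3/2}$ of [3].

### 2.2 The Grouping Problem

Let $\mathcal F$ be a family of *feasible* subsets of $V$. We assume that it contains the singletons, is closed under taking subsets, and has members of size at most $k$, where $2\le k\le d$. In [3], a set $t$ is feasible when every value of $(A_t,\hat Y)$ occurs in the data. A partition is feasible when all its blocks are.

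**Definition 2.1.** For a submodular function $f$ on $V$, the *cost* of a partition $q$ is
$$c_f(q)=\sum_{t\in q}f(t)-f(V)\ \ge 0 .$$
We denote by $\mathrm{OPT}$ the least cost of a feasible partition.

Our main example is $f(t)=H(A_t\mid\hat Y)$. Then $c_f(q)=C(A^{(q)}\mid\hat Y)$ is the least KL divergence from $p_{A,\hat Y}$ to a law whose blocks are independent given $\hat Y$. Adding $H(A_t)$ to $f$ gives the sum of the two total correlations.

We optimize the means of $L^{(q)}$ and $L_y^{(q)}$ rather than their variances for the following reason.

**Proposition 2.2.** *For $k=3$, given $\mathcal F$ and an explicit distribution, it is NP-hard to decide whether some feasible $q$ has $s^*(q)=0$. Hence $s^*$ has no polynomial-time approximation with finite ratio unless P = NP.*

*Sketch of proof.* The fluctuations of different blocks can cancel, and we arrange that they do so exactly for an exact cover. See Appendix B.1. ∎

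The construction also shows that the equivalence between $s^*=0$ and independence stated in [3] can fail without full support.

## 3 Greedy Grouping and Theoretical Limits

### 3.1 Merging Several Blocks at Once

Pairwise merging can fail even when $\mathrm{OPT}=0$. Let all sets of size at most $k$ be feasible, with $3\le k<d$. Take bits that are independent of $\hat Y$ and uniform, except that their parity on one hidden $k$-set is biased. All first merges tie, for $s^*$ as well as for $c_f$, and a wrong one cannot be undone. The same example shows that an algorithm with finite ratio that sees $f$ only on $\mathcal F$ needs $\Omega\big(\binom dk\big)$ evaluations.

**Algorithm 1 (Multiway Greedy).** Start from the singletons. Among all collections of $r\ge2$ current blocks $B_1,\dots,B_r$ with feasible union, merge one that maximizes the *rate*
$$\frac{\sum_j f(B_j)-f(\bigcup_jB_j)}{r-1}.$$
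Repeat until no such collection exists.

**Theorem 3.1.** *For every submodular $f$, Algorithm 1 runs in time polynomial in $d$ and $|\mathcal F|$, and returns a feasible $q$ with $c_f(q)\le(2k-1)\,\mathrm{OPT}$.*

*Sketch of proof.* We use the principal partitions of Narayanan [13], which also underlie info-clustering [14]. They express the cost as an integral over $\lambda$ of the number of extra pieces into which $q$ breaks the components of strength $\lambda$. The algorithm never breaks a feasible component. Every solution breaks an infeasible one, into pieces of size at most $k$. See Appendix B.2. ∎

This algorithm can lose a factor of order $k$. Take $k$ stars with $k-1$ leaves each, and join their centers by a path. Put one independent bit on each star edge and two on each path edge, and let each attribute list the bits incident to its vertex. If all sets of size at most $k$ are feasible, the algorithm merges the centers and pays $k(k-1)$ bits. The partition into stars pays $2(k-1)$.

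### 3.2 A Logarithmic Lower Bound

**Proposition 3.2.** *There is a constant $b$ such that, for every large fixed $k$, approximating $\mathrm{OPT}$ within $\log k-b\log\log k$ is NP-hard. This holds when $f(t)=H(A_t\mid\hat Y)$ is computed on a given data set of ternary attributes and $\mathcal F$ is defined from that data set as in [3].*

*Sketch of proof.* When all attributes are nearly copies of one bit, the cost counts blocks, and the problem becomes set cover. See Appendix B.3. ∎

The same limit applies to randomized algorithms unless NP ⊆ BPP.

## 4 A Polylogarithmic Approximation

### 4.1 A Weaker Measure of Dependence

Let $h$ be submodular on $W$. Its *cut function* is $\partial h(S)=h(S)+h(W\setminus S)-h(W)$. For a partition $\pi$, define
$$\mu_h(\pi)=\mathbb E\,\partial h(R),$$
where $R$ contains each block of $\pi$ independently with probability $1/2$. This can be far smaller than $c_h(\pi)$. For $m$ copies of one bit split into singletons, the cost is $m-1$ bits, while $\mu_h$ is below one bit. Nevertheless, $\mu_h$ controls the distance from $h$ to a function that is additive over the blocks.

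Order the blocks of $\pi$ uniformly at random, let $P_K$ be the union of the blocks before $K$, and set
$$h^\pi(S)=\sum_{K\in\pi}\mathbb E\,h(S\cap K\mid P_K).$$

**Lemma 4.1 (Decoupling).** *The function $h^\pi$ is submodular, $h^\pi(W)=h(W)$, and for every $S\subseteq W$,*
$$0\le h(S)-h^\pi(S)\le3\mu_h(\pi).$$

*Sketch of proof.* Compare both $h(S)$ and $h^\pi(S)$ with the sum obtained by conditioning each block on a random half of the others. See Appendix C.1. ∎

Decoupling never increases a cut. If we decouple along several partitions in turn, the errors therefore only add up, although the cost of the common refinement may grow exponentially. This use of the lemma is inspired by Razborov's theorem that submodular complexity measures are at most linear in the number of variables [15].

### 4.2 Efficient Partition Selection

A *fractional partition* is a family of weights $x_t\ge0$ on the nonempty feasible sets, with $\sum_{t\ni i}x_t=1$ for all $i$. We extend the cost by $c_h(x)=\sum_tx_th(t\cap W)-h(W)$.

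A *locally consistent* pair $(x,y)$, in the manner of Sherali and Adams [16], also has a distribution $y_T$ on the partitions of each $T\subseteq V$ with $|T|\le2k$. We require that $y_T$ induce $y_{T'}$ on every $T'\subseteq T$, and that
$$\Pr_{\pi\sim y_T}(M\in\pi)=\sum_{t:\,t\cap T=M}x_t\qquad(\emptyset\ne M\subseteq T).\tag{1}$$
These constraints are linear, and every feasible partition gives a solution. Define
$$\Delta(i,j)=1-\sum_{t\ni i,j}x_t,\qquad \beta=4\log(2k+1).$$

**Algorithm 2 (Two Linear Programs and a Rounding).**

1. Find a fractional partition $w$ minimizing $\sum_sw_sf(s)$.
2. Find a locally consistent $(x,y)$ minimizing
$$\sum_tx_tf(t)+\Gamma,\qquad\text{where }\Gamma=\sum_sw_s\,\mathbb E_{\pi\sim y_s}\,\mu_{f_{|s}}(\pi).$$
3. For $v=1,\dots,d$, draw an independent radius $r_v\in[0,1/4]$ with density proportional to $e^{-\beta r}$. The unclustered $i$ with $\Delta(v,i)\le r_v$, if any, form a new *cluster*. Let $\rho$ be the partition into clusters.
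4. Give each $t$ an independent Poisson clock of rate $x_t$. The *leader* of a cluster is its smallest unassigned element. When $t$ rings, the unassigned $i\in t$ whose cluster has its leader in $t$, if any, form a new block. Return the blocks when all elements are assigned.

Step 1 gives a surrogate $S\mapsto\sum_sw_sf(s\cap S)$ that is within $\mathrm{OPT}$ of $f$ on every set, including sets too large to be observed. Step 2 uses this surrogate to penalize $\mu$. The leaders in step 4 prevent a tightly linked cluster from being broken up by many sets of small weight.

**Theorem 4.2.** *Let $f$ be submodular, and run Algorithm 2 on values $\hat f$ with $|\hat f(t)-f(t)|\le\eta$ for all $t\in\mathcal F$. The function $\hat f$ need not be submodular. In time $d^{O(k)}$, the algorithm returns a feasible partition $q$ with*
$$\mathbb E\,c_f(q)\le73\,\beta^3\,(\mathrm{OPT}+4d\eta).$$

*Sketch of proof.* Fix $s\in\mathcal F$. On average, at most $\beta^2$ samples from $y_s$ split $s$ into pieces of diameter at most $1/\beta$. By Lemma 4.1, we may treat these pieces as independent, paying once for each sample. On pieces this small, the cuts made in step 3 can be bounded one ball at a time. This gives $\mathbb E\mu_f(\rho)=O(\beta^2)\,\mathrm{OPT}$ when $\eta=0$. We then decouple $f$ along $\rho$ and analyze step 4 as a set cover rounding, which loses another factor $\beta$. The full proof is in Appendices C.2 to C.4. ∎

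### 4.3 Estimation of Unfairness

Fix $\mathcal F$ in advance, and let $f(t)=H(A_t\mid\hat Y)$. Let $J$ be the largest number of cells in the table of $(A_t,\hat Y)$ over $t\in\mathcal F$.

Run Algorithm 2 on the empirical conditional entropies of $n\ge2$ independent samples. From $n$ further samples, form add-one estimates of the law of $\hat Y$ and of each $(A_t,\hat Y)$, $t\in q$. With the resulting conditional laws, set
$$Q(a,y)=\tilde p(y)\prod_{t\in q}\tilde p_t(a_t\mid y),\qquad \hat U=\left|\log\frac{Q(\hat Y\mid A)}{Q(\hat Y\mid A')}\right|.$$

**Corollary 4.3.** *Let $\kappa=\mathrm{KL}(p_{A,\hat Y}\Vert Q)$ and $\eta_n=J/n+\log n\sqrt{8\log(2|\mathcal F|)/n}$. For every distribution,*
$$\mathbb E\,\kappa\le73\,\beta^3\,(\mathrm{OPT}+5d\eta_n).$$
*Given $Q$, for every $\gamma\in(0,2]$ we have $\Pr(|U-\hat U|>\gamma)\le24\kappa/\gamma^2$.*

*Sketch of proof.* Combine Theorem 4.2 with uniform concentration of the empirical entropies, then apply Markov's inequality to the error in the log-posterior. See Appendix C.5. ∎

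The tail of $\hat U$ can be estimated on held-out data. If $\Pr(\hat U>\epsilon)\le\delta$, the classifier is $(\epsilon+\gamma,\ \delta+24\kappa/\gamma^2)$-probably intersectionally fair. The same comparison holds with $U$ and $\hat U$ exchanged.

## 5 Discussion

For fixed block size, a good grouping of the protected attributes only needs to exist. One that is nearly as good can then be found with time and data polynomial in $d$. The proofs use only submodularity, so the two algorithms also apply to block-diagonal approximation of Gaussian laws and to hypergraph partitioning into small parts.

We have not closed the gap between $\log k$ and $\log^3k$, and our lower bound does not cover the special case in which all sets of size at most $k$ are feasible. The constant in Theorem 4.2 is large. For moderate $k$, Theorem 3.1 gives the better bound, and for small $d$, exact dynamic programming over subsets is preferable. Finally, Corollary 4.3 is an oracle inequality: it does not certify that $\mathrm{OPT}$ is small, and it concerns probabilistic rather than worst-case unfairness.

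## A Elements on Submodular Functions

Let $h$ be submodular on $W$. For disjoint sets $S,T,R$, the quantity
$$I_h(S;T\mid R)=h(S\mid R)-h(S\mid R\cup T)$$
is nonnegative, symmetric in $S$ and $T$, and nondecreasing in each of them. The function $\partial h(S)=I_h(S;W\setminus S)$ is nonnegative, submodular and invariant under complementation. We use four standard facts.

**(F1)** *If $\pi$ is formed by successively removing from $W$ the remaining elements of $S_1,S_2,\dots$, then $c_h(\pi)\le\sum_j\partial h(S_j)$.*

Let $W_j$ be the set remaining before step $j$. Telescoping gives $c_h(\pi)=\sum_jI_h(W_j\cap S_j;W_j\setminus S_j)$, and $I_h$ is monotone.

**(F2)** *For a partition or fractional partition $x$, the function $g(S)=c_{h_{|S}}(x)$ is nondecreasing. In particular $c_h(x)\ge0$. Moreover, for every partition $\pi$,*
$$\Big|\sum_tx_t\,\mu_{h_{|t}}(\pi)-\mu_h(\pi)\Big|\le c_h(x).$$

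Adding $i$ to $S$ changes $g$ by $\sum_{t\ni i}x_t\,[h(i\mid t\cap S)-h(i\mid S)]\ge0$, as in the proof of Shearer's inequality (see [17]). The difference in the display equals $\mathbb E[g(R)+g(W\setminus R)]-g(W)$, and $0\le g\le g(W)$.

**(F3)** *If $S$ is a union of blocks of $\pi$, then $\partial h(S)\le c_h(\pi)$ and $\partial h(S)\le2\mu_h(\pi)$. In particular $\mu_h\le c_h$.*

The first bound is subadditivity. The second is from [18], and we recall its proof. The set $R'=R\,\triangle\,(W\setminus S)$ has the same law as $R$. We have $R\cap R'=R\cap S$, and the complement of $R\cup R'$ is $S\setminus R$. Hence
$$\partial h(R)+\partial h(R')\ge\partial h(R\cap S)+\partial h(S\setminus R)\ge\partial h(S).$$

**(F4)** *For a random set $X\subseteq W$,*
$$\int_0^1\partial h\big(\{i:\Pr(i\notin X)\le r\}\big)\,dr\le\mathbb E\,\partial h(X).$$

This is Jensen's inequality for the Lovász extension of $\partial h$, which is convex [19].

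## B Proofs of Parts 2 and 3

### B.1 Proof of Proposition 2.2

Take an instance of Exact Cover by 3-Sets on $3m$ elements. Let $\omega$ be uniform on $\{1,2,3\}$, and let $\hat Y$ be an independent coin. Each element gets an attribute equal to $\mathbf 1[\omega=1]$. Add $m$ copies of $\mathbf 1[\omega=2]$ and $m$ copies of $\mathbf 1[\omega=3]$. The feasible sets are the singletons and the subsets of the given triples.

Suppose a feasible $q$ has $m_j$ blocks made of copies of $\mathbf 1[\omega=j]$. Then $m_2=m_3=m$ and
$$L^{(q)}=L_y^{(q)}=-\log3+(m_1+m_2+m_3)\log\tfrac32+m_\omega\log2 .$$
This is constant if and only if $m_1=m$, that is, if and only if $q$ gives an exact cover. ∎

### B.2 Proof of Theorem 3.1

There are fewer than $d$ merges, and each is found by scanning $\mathcal F$. It remains to bound the cost.

*Components.* For $\lambda\ge0$ and nonempty $S$, let $F_\lambda(S)$ be the minimum of $\sum_{B\in\pi}(f(B)-\lambda)$ over partitions $\pi$ of $S$. Let $\pi_\lambda(S)$ be a minimizer with fewest blocks. It has the following property.

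(∗) If a nonempty $T\subseteq S$ meets $m$ blocks of $\pi_\lambda(S)$ and $c_{f_{|T}}(\pi_\lambda(S))\ge\lambda(m-1)$, then $m=1$.

Indeed, by (F2), merging those blocks lowers $\sum_Bf(B)$ by at least $\lambda(m-1)$. For $m\ge2$, this would give a minimizer with fewer blocks.

Call $T$ *$\lambda$-connected* if $c_{f_{|T}}(\pi)\ge\lambda(|\pi|-1)$ for every partition $\pi$ of $T$. By optimality, the blocks of $\pi_\lambda(S)$ are $\lambda$-connected. By (∗), every $\lambda$-connected subset of $S$ lies in one of them. We call them the $\lambda$-components of $S$.

*An integral formula.* The function $\lambda\mapsto F_\lambda(S)$ is piecewise linear, with slope $-|\pi_\lambda(S)|$ outside finitely many points. It equals $f(S)$ at $0$, and $\sum_{i\in S}(f(i)-\lambda)$ for large $\lambda$. Thus, for any partition $q$, the function $\sum_{t\in q}F_\lambda(t)-F_\lambda(V)$ goes from $c_f(q)$ to $0$.

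For $K\in\pi_\lambda(V)$, let $n_K(q)$ count the $\lambda$-components of blocks of $q$ that lie in $K$. These components partition $K$. Integrating the slopes gives
$$c_f(q)=\int_0^\infty\sum_{K\in\pi_\lambda(V)}\big(n_K(q)-1\big)\,d\lambda.\tag{2}$$

*Feasible components are not broken.* Fix $\lambda$. We claim that, as long as all merges have rate at least $\lambda$, the current partition refines $\pi_\lambda(V)$.

Suppose this holds just before $r$ blocks are merged into $T$ at rate $\lambda'\ge\lambda$. Then $\pi_\lambda(V)$ splits $T$ into $m$ feasible sets, made of $r_1,\dots,r_m$ current blocks. Since $\lambda'$ is the largest available rate,
$$c_{f_{|T}}(\pi_\lambda(V))\ge\lambda'(r-1)-\sum_j\lambda'(r_j-1)\ge\lambda(m-1).$$
So $m=1$ by (∗), which proves the claim.

Now stop just before the first merge of rate below $\lambda$, or at the end if there is none. A feasible $K\in\pi_\lambda(V)$ is a union of current blocks. If it contained several, merging them would have rate at least $\lambda$, a contradiction. So $K$ is a current block, and the output $q$ has $n_K(q)=1$.

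*Conclusion.* Let $q^\circ$ be optimal and let $K\in\pi_\lambda(V)$ be infeasible. Then $n_K(q^\circ)\ge2$ and $n_K(q)\le|K|\le k\,n_K(q^\circ)$. Therefore $n_K(q)-1\le(2k-1)(n_K(q^\circ)-1)$, and (2) gives the theorem. ∎

### B.3 Proof of Proposition 3.2

Trevisan [20] proved that set cover with sets of size at most $k$ is NP-hard to approximate within $\log k-O(\log\log k)$. Let $T_1,\dots,T_m$ be an instance on $V$, with optimum $m^\circ$.

For each $j$ and each pattern in $\{0,1,2\}^{T_j}$, create a row with that pattern on $T_j$ and zeros elsewhere. This gives $M\le3^km$ rows. Add $(dM)^2$ all-zero rows and $(dM)^2$ all-one rows. Include every row once with each of two predictions.

The all-two pattern shows that a set is feasible exactly when it lies in some $T_j$. So a feasible partition $q$ gives a cover by at most $|q|$ sets, and some feasible partition has $m^\circ$ blocks.

The special rows have mass $\xi\le1/(d^2M)$. Hence, for every nonempty $t$,
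$$|f(t)-\log2|=O\big(\xi\log(M/\xi)\big)=o(1/d).$$
It follows that $c_f(q)=(|q|-1)\log2+o(1)$, uniformly in $q$. A ratio $\alpha>1$ then gives $|q|\le1+\alpha(m^\circ-1)+o(1)\le\alpha m^\circ$ for large $d$. ∎

## C Proofs of Part 4

### C.1 Proof of Lemma 4.1

Each summand of $h^\pi$ is submodular. The chain rule $h(S)=\sum_Kh(S\cap K\mid S\cap P_K)$ gives $h^\pi\le h$, with equality at $W$.

Generate the order by giving the blocks independent uniform times in $[0,1]$. Let $R_p$ be the union of the blocks with time at most $p$, and set
$$\phi_S(p)=\sum_K\mathbb E\,h(S\cap K\mid R_p\setminus K).$$
Conditioning on the time of $K$, and using the chain rule for the second identity, we get
$$\int_0^1\phi_S=h^\pi(S),\qquad\int_0^{1/2}\phi_W=\mathbb E\,h(R_{1/2}).$$
For $p\le p'$, nonnegativity and monotonicity of $I_h$ give
$$0\le\phi_S(p)-\phi_S(p')\le\phi_W(p)-\phi_W(p').$$
Consequently,
$$\phi_S(\tfrac12)-h^\pi(S)\le\int_{1/2}^1\big[\phi_W(\tfrac12)-\phi_W(p)\big]dp\le\int_0^{1/2}\phi_W-\int_{1/2}^1\phi_W=\mu_h(\pi).\tag{3}$$
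The last equality uses $\mu_h(\pi)=2\,\mathbb E\,h(R_{1/2})-h(W)$.

Next put $R=R_{1/2}$. Subadditivity and symmetry give $h(S)\le2\,\mathbb E\,h(S\setminus R)$. Also,
$$h(S\setminus R)=h(S\setminus R\mid R)+I_h(S\setminus R;R)\le\sum_{K\not\subseteq R}h(S\cap K\mid R)+\partial h(R).$$
The right side has expectation $\frac12\phi_S(\frac12)+\mu_h(\pi)$. Thus $h(S)\le\phi_S(\frac12)+2\mu_h(\pi)$, and (3) completes the proof. ∎

We record two consequences. First,
$$\partial h^\pi\le\partial h\le\partial h^\pi+6\mu_h(\pi).\tag{4}$$
Second, suppose $h$ is additive over a partition $\pi'$, meaning that $h(S)=\sum_{M\in\pi'}h(S\cap M)$. Expanding the definition shows that $h^\pi$ is additive over the common refinement of $\pi$ and $\pi'$.

### C.2 Analysis of the Clusters

Fix any locally consistent $(x,y)$. By (1), $\Delta(i,j)$ is the probability that a local partition separates $i$ from $j$. Consistency on triples makes $\Delta$ a pseudometric. Since
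$$\sum_j\big(1-\Delta(i,j)\big)=\sum_{t\ni i}x_t|t|\le k,$$
every closed ball of radius $1/2$ has at most $2k$ elements. Every cluster thus has diameter at most $1/2$ and size at most $2k$.

The next lemma adapts the usual analysis of exponential radii [21] to submodular cuts.

**Lemma C.1.** *Let $h$ be submodular on a nonempty set $M$ of size at most $k$ and diameter at most $1/\beta$. Put $m=\mathbb E_{\pi\sim y_M}\mu_h(\pi)$. Then $\mathbb E\,c_h(\rho)\le4e\beta m$.*

*Proof.* Write $B(v,r)$ for the closed ball. Draw $\pi\sim y_{M\cup\{v\}}$, and let $X$ be the intersection of $M$ with the block of $v$. Then $\Pr(i\notin X)=\Delta(v,i)$ for $i\in M$. By (F4), (F3) and consistency,
$$\int_0^1\partial h(B(v,r))\,dr\le\mathbb E\,\partial h(X)\le2m.$$

The density of the radii is the decreasing function $\varphi(r)=\frac{2k+1}{2k}\beta e^{-\beta r}$ on $[0,1/4]$. Let $a_v$ be the distance from $v$ to $M$. Only centers with $a_v\le1/4$ can reach $M$. There are at most $2k$ of them, because $1/4+1/\beta\le1/2$. For these centers,
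$$\mathbb E\,\partial h(B(v,r_v))\le2m\,\varphi(a_v).$$

Let $b_v$ be the probability that $B(v,r_v)$ contains $M$. For the same centers,
$$b_v\ge\Pr\big(r_v\ge a_v+\tfrac1\beta\big)\ge\frac{2k+1}{2k}\big(e^{-\beta a_v-1}-e^{-\beta/4}\big)=\frac{\varphi(a_v)}{e\beta}-\frac1{2k}.$$

Let $u_v=\prod_{v'<v}(1-b_{v'})$ be the probability that no earlier ball contains $M$. Then $\sum_vu_vb_v\le1$. Apply (F1), stopping as soon as a ball contains $M$. By independence of the radii,
$$\mathbb E\,c_h(\rho)\le2m\sum_{v:\,a_v\le1/4}u_v\varphi(a_v)\le2e\beta m\sum_{v:\,a_v\le1/4}u_v\Big(b_v+\frac1{2k}\Big)\le4e\beta m.\qquad∎$$

**Lemma C.2.** *Let $h$ be submodular on a nonempty $s\in\mathcal F$, and put $m=\mathbb E_{\pi\sim y_s}\mu_h(\pi)$. Then $\mathbb E\,\mu_h(\rho)\le8\beta^2m$.*

*Proof.* Draw $\pi_1,\pi_2,\dots$ from $y_s$, independently of each other and of $\rho$. Let $N\ge0$ be the first index at which every block of their common refinement has diameter at most $1/\beta$. A union bound over pairs gives $\Pr(N>j)\le k^2e^{-j/\beta}$. Since $\beta\ge6$ and $\beta\ge4\log k$,
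$$\mathbb EN\le1+\beta(2\log k+1)\le\beta^2.$$

Set $h_0=h$ and $h_j=h_{j-1}^{\pi_j}$. By (4), $\partial h_j\le\partial h$ for all $j$, and so
$$\mu_h(\rho)\le\mu_{h_N}(\rho)+6\sum_{j=1}^N\mu_h(\pi_j).$$
By Wald's identity, the last term has expectation at most $6\beta^2m$.

Now condition on the samples. The function $h_N$ is additive over the blocks of the common refinement, and hence so are its cuts. Apply (F3) and Lemma C.1 on each block and sum. By consistency of the local distributions,
$$\mathbb E_\rho\,\mu_{h_N}(\rho)\le4e\beta\,\mathbb E_{\pi\sim y_s}\mu_{h_N}(\pi)\le4e\beta m\le2\beta^2m,$$
where $\pi$ is a fresh sample. ∎

### C.3 Analysis of the Blocks

Step 4 is a version of the rounding of [22], modified by the leader rule.

**Lemma C.3.** *The output $q$ satisfies*
$$\mathbb E[c_f(q)\mid\rho]\le\beta\Big(c_f(x)+3\sum_tx_t\,\mu_{f_{|t}}(\rho)\Big).$$

*Proof.* Fix $\rho$. Let $D=f-f^\rho\ge0$, and let $f_K$ be the restriction of $f^\rho$ to the cluster $K$. Since $f^\rho$ is additive over $\rho$ and $D(V)=0$,
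$$c_f(q)=\sum_Kc_{f_K}(q)+\sum_{B\in q}D(B),\qquad c_f(x)=\sum_Kc_{f_K}(x)+\sum_tx_tD(t).\tag{5}$$

*Time until assignment.* An unassigned element $i$ with leader $\ell$ is assigned at rate $1-\Delta(i,\ell)\ge1/2$. So it is still unassigned at time $u$ with probability at most $e^{-u/2}$. Let $\tau_T$ be the time at which all of $T$ is assigned. For $|T|\le2k$,
$$\mathbb E\tau_T\le\int_0^\infty\min(1,2ke^{-u/2})\,du=2\log(2k)+2\le\beta.$$

*Cost within clusters.* While $K$ has leader $\ell$, only sets $t\ni\ell$ remove elements from it, and they remove all its remaining elements in $t$. By (F1), we may charge $\partial f_K(t)$ for each such ring. By (1) and (F3), charges accrue at expected rate
$$\sum_{t\ni\ell}x_t\,\partial f_K(t)=\mathbb E_{\pi\sim y_K}\,\partial f_K(\text{block of }\ell)\le\mathbb E_{\pi\sim y_K}\,c_{f_K}(\pi)=c_{f_K}(x).$$
They stop at time $\tau_K$. Hence $\mathbb E\,c_{f_K}(q)\le\beta\,c_{f_K}(x)$.

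*Cost across clusters.* For $B\subseteq t$, write
$$D(B)=\big[f(B)-(f_{|t})^\rho(B)\big]+\big[(f_{|t})^\rho(B)-f^\rho(B)\big].$$
The first bracket is at most $3\mu_{f_{|t}}(\rho)$ by Lemma 4.1. The second equals
$$\sum_K\mathbb E\,I_f(B\cap K;\ P_K\setminus t\mid P_K\cap t).$$
It is nondecreasing in $B$, and at $B=t$ it equals $D(t)$. So every block created by $t$ has $D(B)\le D(t)+3\mu_{f_{|t}}(\rho)$.

The clock of $t$ creates blocks only up to time $\tau_t$. By optional stopping, it creates at most $x_t\,\mathbb E\tau_t\le\beta x_t$ blocks on average. Therefore
$$\mathbb E\sum_{B\in q}D(B)\le\beta\sum_tx_t\big(D(t)+3\mu_{f_{|t}}(\rho)\big).$$
Adding the two costs and using (5) proves the lemma. ∎

### C.4 Proof of Theorem 4.2

Both linear programs have size $d^{O(k)}$, and their objectives involve only values on $\mathcal F$. Step 4 can be simulated in at most $d$ draws by skipping rings that create no block. Every output block lies in a feasible set, so $q$ is feasible.

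Steps 3 and 4 depend only on $(x,y)$. Lemmas C.2 and C.3 therefore apply to the true function $f$, and we evaluate all quantities below, including $\Gamma$, with $f$.

A fractional partition has total weight at most $d$. Replacing $f$ by $\hat f$ thus changes the first objective by at most $d\eta$, and the second by at most $4d\eta$. Comparing with an optimal partition $q^\circ$ in step 1 gives
$$c_f(w)\le\mathrm{OPT}+2d\eta.$$
By (F2) and (F3), $\sum_sw_s\,\mu_{f_{|s}}(q^\circ)\le\mathrm{OPT}+c_f(w)$. Comparing with $q^\circ$ in step 2 then gives
$$c_f(x)+\Gamma\le2\,\mathrm{OPT}+c_f(w)+8d\eta\le3\,\mathrm{OPT}+10d\eta.$$

Apply (F2) once to $x$ and once to $w$, and then apply Lemma C.2 to each $f_{|s}$:
$$\mathbb E\sum_tx_t\,\mu_{f_{|t}}(\rho)\le c_f(x)+c_f(w)+\mathbb E\sum_sw_s\,\mu_{f_{|s}}(\rho)\le c_f(x)+c_f(w)+8\beta^2\Gamma.$$
Finally, Lemma C.3 yields
$$\begin{aligned}\mathbb E\,c_f(q)&\le\beta\big(4c_f(x)+3c_f(w)+24\beta^2\Gamma\big)\\&\le24\beta^3(3\,\mathrm{OPT}+10d\eta)+3\beta(\mathrm{OPT}+2d\eta)\\&\le73\beta^3(\mathrm{OPT}+4d\eta).\qquad∎\end{aligned}$$

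### C.5 Proof of Corollary 4.3

*Entropy estimates.* The empirical entropy of a variable with at most $J$ values has bias in $[-J/n,0]$, and changing one sample changes it by at most $2\log n/n$ (see [23]). Since $f(t)=H(A_t,\hat Y)-H(\hat Y)$, the estimate $\hat f(t)$ has absolute bias at most $J/n$. By the bounded differences inequality, $\hat f(t)-\mathbb E\hat f(t)$ is sub-Gaussian with variance proxy $4\log^2n/n$. The sub-Gaussian maximal inequality gives
$$\mathbb E\max_{t\in\mathcal F}|\hat f(t)-f(t)|\le\eta_n.$$
Applying Theorem 4.2 conditionally on the first sample, we get $\mathbb E\,c_f(q)\le73\beta^3(\mathrm{OPT}+4d\eta_n)$.

*Table estimates.* For $N\sim\mathrm{Bin}(n,p)$ we have $\mathbb E\frac1{N+1}\le\frac1{(n+1)p}$. By Jensen's inequality, an add-one estimate on at most $J$ cells therefore has expected KL divergence at most $\log\frac{n+J}{n+1}\le J/n$.

The divergence $\kappa$ is the sum of $c_f(q)$, the divergence of the estimate for $\hat Y$, and the conditional divergences of the blocks given $\hat Y$. By the chain rule, each conditional divergence is at most the corresponding joint one. The second sample is independent of $q$, so $\mathbb E\kappa\le\mathbb E\,c_f(q)+(d+1)J/n$. This proves the first claim.

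*Unfairness.* Fix $Q$ and set
$$Z=\log\frac{p_{\hat Y\mid A}(\hat Y\mid A)}{Q(\hat Y\mid A)}.$$
Define $Z'$ in the same way with $A'$. The two variables have the same law, and $|U-\hat U|\le|Z|+|Z'|$.

We have $\mathbb EZ\le\kappa$ by the chain rule, and $\mathbb Ee^{-Z}\le1$. So the nonnegative function $\psi(z)=z-1+e^{-z}$ satisfies $\mathbb E\psi(Z)\le\kappa$. If $|z|>\gamma/2$ and $\gamma\le2$, then $\psi(z)\ge\psi(\gamma/2)\ge\gamma^2/12$. Markov's inequality now gives
$$\Pr(|U-\hat U|>\gamma)\le2\Pr(|Z|>\gamma/2)\le24\kappa/\gamma^2.\qquad∎$$
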